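\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath}
\usepackage{enumitem}
\usepackage{cite}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Remark}{Remark}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\avg}{\operatorname{avg}_{\mathcal J}}
\allowdisplaybreaks[4]

\begin{document}

\title{\LARGE \bf Relaxed Barrier MPC Needs the Square Root of Its Condition Number in Parallel Time, Unless Every Circuit Can Be Sped Up}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cooperative Model Predictive Control (MPC) with a relaxed logarithmic barrier leads to a smooth, strongly convex problem. Its condition number is governed by $\kappa=\xi/\delta^2$, where $\xi$ is the barrier weight and $\delta$ the relaxation parameter, and a well-scaled splitting method solves it in about $\sqrt\kappa$ iterations. This paper asks whether Newton steps, a central coordinator, or offline computation can lower that exponent. We prove that every Boolean circuit of depth $D$ and size $S$ is evaluated by one MPC step of a bounded-degree network with horizon three, quasi-polynomially many subsystems, and $\sqrt\kappa\le D(\log S)^{O(1)}$. Consequently, allowing polylogarithmic factors and quasi-polynomial hardware, a worst-case parallel time $\kappa^\theta$ with $\theta<1/2$ is attainable on these networks if and only if the depth of every circuit can be reduced polynomially. In that case every polynomial-time problem would have circuits of quasi-polynomial size and depth $O(n^\eta)$ for every $\eta>0$. Under the unproved assumption that this is false, the exponent $1/2$ is optimal. Under the same assumption and in the same model, no controller keeps the constraints from all states with feasibility margin $\varepsilon$ in parallel time $\varepsilon^{-\theta}$ with $\theta<1$.
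\end{abstract}

\section{Introduction}
\label{sec:intro}

Model predictive control (MPC) of a large network requires an optimization problem to be solved within every sampling period. Splitting this problem over subsystems and prediction steps lets many processors work at once, so the deadline limits mainly the number of operations that must follow one another. Jiang \emph{et al.}~\cite{Jiang} combine such a splitting with the relaxed recentered logarithmic barrier (RRLB) of~\cite{Feller} and a convex variant of the ALADIN method~\cite{Houska}. They show that a fixed number of iterations per sample gives global stability. This number depends on the contraction rate of the solver, which deteriorates as the barrier is stiffened to enforce the constraints more accurately. With the best constant scaling, the iteration bound grows like the square root of the condition number~\cite{Giselsson}.

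There is reason to hope for much less. The scheme of~\cite{Jiang} already contains a coordinator that solves a network-wide linear system exactly, and linear systems can be solved in polylogarithmic parallel time~\cite{Csanky,Cook}. Without the barrier, one such step gives the optimal input. With the barrier, the coordinator could update its Hessians as Newton-type and interior-point methods do, and these often need few iterations in practice. Recent parallel solvers shorten the individual iteration~\cite{Zhang,Pas}. What remains is to determine how small an iteration count can be guaranteed.

The usual lower bounds do not settle this. Oracle bounds~\cite{NY,Nemirovski,DG} hide the objective from the solver, whereas an MPC designer knows it offline. Locality bounds~\cite{Floreen,Scaman} use the time that messages need to cross the network, which a coordinator bypasses. Linear programming is P-complete~\cite{DLR,Serna}, but the classical encoding of a circuit can be destroyed by exponentially small constraint violations, and a relaxed barrier permits such violations. The closest results come from the theory of proof systems. Refereed games~\cite{FK} and no-signaling proofs~\cite{KRRothblum} encode computations robustly in linear programs, and Kalai, Raz, and Regev~\cite{KRRegev} use the latter to show that approximate optimization over a fixed polyhedron is P-hard under polylogarithmic-space reductions. The qualitative fact that approximate linear programming is hard to parallelize should be credited to this line of work. To our knowledge, it does not give the exponent of the accuracy or of the condition number.

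This paper determines the exponent of the condition number under a complexity assumption, and shows that such an assumption cannot be avoided. The main tool is an encoding of circuits by sparse linear inequalities whose tolerance is inversely proportional to the \emph{depth} of the circuit, up to polylogarithmic factors. The tolerance holds in the maximum norm and in a suitably normalized Euclidean norm. The encoding uses the polynomials of~\cite{GKR}, arranged as in~\cite{ChenTell}, the self-correction along lines of~\cite{BF}, parity inequalities in the spirit of~\cite{FWK}, and the idea from~\cite{FK,KRRothblum} of tracking a computation through random evaluations. The results concern the worst case over bounded-degree networks, and time bounds that are at most polylogarithmic in the network size.

Section~\ref{sec:pre} recalls RRLB-based MPC and the square-root upper bound, and fixes the model of computation. Section~\ref{sec:main} contains the contributions. Theorems~\ref{thm:lp} and~\ref{thm:mpc} give the encoding and are unconditional. Theorem~\ref{thm:main} shows that the optimal exponent is $1/2$ unless every circuit can be sped up, and Theorem~\ref{thm:safe} gives a lower bound for any controller that keeps the constraints. Section~\ref{sec:example} illustrates the mechanism, and Section~\ref{sec:conclusion} concludes.

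\textit{Notations:} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_\infty$ for the maximum norm, and $[z]_+$ for the componentwise positive part. The vector of ones is $\mathbf 1$, and $\ind{E}$ equals $1$ if $E$ holds and $0$ otherwise. For an index set $\mathcal J$, $\avg(z)=|\mathcal J|^{-1}\sum_{i\in\mathcal J}z_i$. The symbol $\log$ denotes the logarithm to base two. A quantity is quasi-polynomial in $n$ if it is at most $2^{(\log n)^{O(1)}}$.

\section{Preliminaries}
\label{sec:pre}

We first recall the control problem and its solution by ALADIN. We then define parallel time and state the assumption used for the lower bounds.

\subsection{RRLB-Based MPC and Its Solution by ALADIN}

For $0<\delta\le1$, the relaxed logarithm of~\cite{Feller} is
\[
b_\delta(z)=\begin{cases}-\ln z,&z>\delta,\\[1mm]
\frac12\Big(\big(\frac{z-2\delta}{\delta}\big)^2-1\Big)-\ln\delta,&z\le\delta.\end{cases}
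\]
We only need constraints of the form $|y|\le1$, whose recentered barrier is $\widetilde b(y)=b_\delta(1-y)+b_\delta(1+y)$. For the constraints $\|Cx\|_\infty\le1$ and $\|u\|_\infty\le1$, the MPC problem is
\begin{subequations}
\label{eq:mpc}
\begin{align}
\min_{x,u}\;\;&L^{\mathrm f}(x_N)+\sum_{k=0}^{N-1}L(x_k,u_k)\\
\text{s.t.}\;\;&x_{k+1}=Ax_k+Bu_k,\quad k=0,\ldots,N-1,
\end{align}
\end{subequations}
with a quadratic terminal cost $L^{\mathrm f}$ and
\[
L(x,u)=\|x\|^2+\|u\|^2+\xi\sum_r\widetilde b([Cx]_r)+\xi\sum_i\widetilde b([u]_i).
\]
Its optimal first input is denoted by $u_0^\star(x_0)$. We call
\[
\kappa=\xi/\delta^2
\]
the \emph{stiffness}. The function $\widetilde b$ is even and convex with $\widetilde b(0)=0$, and it satisfies
\begin{subequations}
\label{eq:barrier}
\begin{align}
&0\le\xi\,\widetilde b''(y)\le2\kappa,\label{eq:hess}\\
&\xi\,\widetilde b(y)\ge\tfrac\kappa2\,[\,|y|-1\,]_+^2,\label{eq:blow}\\
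&\widetilde b(y)\le\ln(1/\varepsilon)\quad\text{if }|y|\le1-\varepsilon,\ \varepsilon>0.\label{eq:bup}
\end{align}
\end{subequations}
Here, \eqref{eq:hess} follows from $0\le b_\delta''\le\delta^{-2}$. For $y\ge1$ we have $b_\delta(1-y)\ge(y-1)^2/(2\delta^2)+2(y-1)+3/2$ and $b_\delta(1+y)\ge-y$, which gives~\eqref{eq:blow}. Finally, \eqref{eq:bup} follows from $b_\delta(z)\le-\ln z$ for $z>0$.

With all decision variables stacked in $y$, Problem~\eqref{eq:mpc} reads $\min f(y)$ subject to $\mathcal Dy=g$, where $f$ is separable and $\mathcal D$ has full row rank. With the scaling matrix $hI$, the ALADIN iteration of~\cite[Alg.~1]{Jiang} is
\begin{subequations}
\label{eq:aladin}
\begin{align}
y^\ell&=\arg\min_y\,f(y)+(\lambda^\ell)^\top\mathcal Dy+\tfrac h2\|y-\bar y^\ell\|^2,\label{eq:dec}\\
\bar y^{\ell+1}&=\arg\min_{\mathcal D\bar y=g}\,\tfrac h2\|\bar y-2y^\ell+\bar y^\ell\|^2,\label{eq:coup}
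\end{align}
\end{subequations}
where $\lambda^{\ell+1}-\lambda^\ell$ is the multiplier of~\eqref{eq:coup}. The next estimate is the known rate of Peaceman--Rachford splitting~\cite{Giselsson}.

\begin{Proposition}
\label{prop:rate}
Let $0\prec\underline\mu I\preceq\nabla^2f\preceq\overline\mu I$, and put $\sigma^\ell=\bar y^\ell-\mathcal D^\top\lambda^\ell/h$. The map $\sigma^\ell\mapsto\sigma^{\ell+1}$ is a contraction with factor
\[
\max_{\mu\in\{\underline\mu,\overline\mu\}}\frac{|h-\mu|}{h+\mu}
\]
and fixed point $\sigma^\star=y^\star+\nabla f(y^\star)/h$. Moreover, $\|y^\ell-y^\star\|\le\|\sigma^\ell-\sigma^\star\|$.
\end{Proposition}

To see this, note that~\eqref{eq:dec} gives $y^\ell=(I+\nabla f/h)^{-1}(\sigma^\ell)$, which is a nonexpansive function of $\sigma^\ell$. The optimality condition of~\eqref{eq:coup} gives $\sigma^{\ell+1}=(2\Pi-I)(2y^\ell-\sigma^\ell)$, where $\Pi$ is the projection onto $\{\mathcal Dy=g\}$. The reflection $2\Pi-I$ is an isometry, and $\sigma^\ell\mapsto2y^\ell-\sigma^\ell$ has the Jacobian $(hI-\nabla^2f)(hI+\nabla^2f)^{-1}$.

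\subsection{Parallel Time}

The online computation is modeled by a Boolean circuit whose gates are arbitrary functions of two bits. Its \emph{size} is the number of input nodes and gates. Its \emph{depth} is the largest number of gates on a path, and is our measure of parallel time. The circuit may depend on the control problem in any way, so offline computation is free.

\begin{Definition}
For $\theta>0$, the \emph{depth reduction} statement $\mathrm{DR}(\theta)$ says that there is a constant $c$ with the following property. For all $S\ge4$ and $D\ge1$, every circuit of size at most $S$ and depth at most $D$ has an equivalent circuit of size at most $2^{(\log S)^c}$ and depth at most $D^\theta(\log S)^c$.
\end{Definition}

The statement is trivial for $\theta\ge1$. For $\theta<1$ it would speed up every computation, and we will see that it contradicts the following assumption.

\begin{Assumption}
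\label{ass:seq}
There are a problem in P and a number $\eta>0$ such that no circuits of quasi-polynomial size and depth $O(n^\eta)$ solve the problem on inputs of length $n$.
\end{Assumption}

Assumption~\ref{ass:seq} is unproved. It is a quantitative, nonuniform strengthening of $\mathrm P\ne\mathrm{NC}$, and hypotheses of this kind underlie time-lock puzzles in cryptography~\cite{Bitansky}. It does not prescribe a value for $\eta$.

\section{Parallel Time of Real-Time MPC}
\label{sec:main}

We introduce a family of networks, show that one MPC step of such a network can evaluate any circuit, and derive the lower bounds. They carry over to every problem class that contains this family.

\subsection{A Family of Network-Structured Systems}

A matrix $G$ is called \emph{sparse} if its entries lie in $\{-1,0,1\}$, with at most four nonzero entries in each row and at most five in each column. Then $\|G\|^2\le20$. Each column of $G$ is assigned a subsystem with one state, and each row a subsystem with six states. We denote the number of subsystems by $M$. In stacked form, the dynamics are
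\begin{equation}
\label{eq:net}
\begin{aligned}
p^+&=u^{\mathrm p},\\
(a^1)^+&=a^2+Gp,&(a^2)^+&=a^3,&(a^3)^+&=u^{\mathrm a},\\
(e^1)^+&=e^2,&(e^2)^+&=e^3,&(e^3)^+&=u^{\mathrm e},
\end{aligned}
\end{equation}
and the constraints are
\begin{equation}
\label{eq:con}
\|a^1+e^1\|_\infty\le1,\qquad\|u\|_\infty\le1.
\end{equation}
A state has \emph{margin} $\varepsilon$ if it can be steered to the origin in finite time while~\eqref{eq:con} holds with $1-\varepsilon$ in place of $1$.

An \emph{instance} is a triple $(G,\kappa,\xi)$, where $G$ is sparse and $\kappa\ge1\ge\xi$ are powers of four. It defines Problem~\eqref{eq:mpc} with $N=3$, $\delta=\sqrt{\xi/\kappa}$, and
\begin{equation*}
\begin{split}
L^{\mathrm f}(x)=3\kappa\big(&\|(a^1,e^1)\|^2+22\|(p,a^2,e^2)\|^2\\
&+23\|(a^3,e^3)\|^2\big).
\end{split}
\end{equation*}
These problems belong to the class studied in~\cite{Jiang}. The pair $(A,B)$ is controllable, $B$ is block diagonal, the constraints are local, and each subsystem has at most five neighbors. Since $\|a^2+Gp\|^2\le21\|(p,a^2)\|^2$, the separable terminal cost satisfies
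\begin{equation}
\label{eq:lyap}
L^{\mathrm f}(Ax)-L^{\mathrm f}(x)\le-3\kappa\|x\|^2\le-L(x,0).
\end{equation}
Furthermore, $2I\preceq\nabla^2f\preceq138\kappa I$, so the condition number is at most $69\kappa$.

The \emph{word length} of an instance is
\[
\Lambda=2+\lceil\log(M\kappa/\xi)\rceil.
\]
A state is \emph{representable} if its entries are multiples of $2^{-\Lambda}$ in $[-2,2]$.

\begin{Definition}
\label{def:solver}
A \emph{solver with exponent} $\theta$ exists if, for some constant $c$, every instance has a circuit of size at most $2^{\Lambda^c}$ and depth at most $\kappa^\theta\Lambda^c$ that maps each representable $x_0$ to an input $u_0$ with
\begin{equation}
\label{eq:acc}
\|u_0-u_0^\star(x_0)\|_\infty\le1/20.
\end{equation}
The entries of $u_0$ are fixed-point numbers of at most $\Lambda^c$ bits.
\end{Definition}

\subsection{Error-Tolerant Encoding of Circuits}

Throughout this subsection, $\mathsf C$ is a circuit with one output, size at most $S$, and depth at most $D$, where $1\le D\le S$. We put $\nu=\max\{3,\lceil\log S\rceil\}$.

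\begin{Theorem}
\label{thm:lp}
There exist a number $K\ge1$ with $K=O(\nu^{11})$, a sparse matrix $G$ with $2^{O(\nu^4)}$ rows and columns, a nonempty set $\mathcal J$ of columns, and a map $v\mapsto d(v)$ into vectors with entries in $\{-1,0,1\}$, computed by a circuit of size $2^{O(\nu^4)}$ and depth $\nu^{O(1)}$, such that the following holds for every input $v$ of $\mathsf C$.
\begin{enumerate}[leftmargin=15pt]
\item[a)] Some vector $z^v$ with entries in $\{0,1\}$ satisfies $Gz^v\le d(v)$ and $\|z^v\|^2\le KD|\mathcal J|$.
\item[b)] There is a set $\mathcal R_v$ of at most $KD|\mathcal J|$ rows such that every real vector $z$ satisfies
\begin{equation}
\label{eq:sound}
\begin{split}
&(2\mathsf C(v)-1)\big(\avg(z)-\tfrac12\big)\\
&\qquad\ge0.49-\frac{K}{|\mathcal J|}\sum_{r\in\mathcal R_v}\big[(Gz-d(v))_r\big]_+.
\end{split}
\end{equation}
\end{enumerate}
All implied constants are absolute.
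\end{Theorem}

The proof is given in Appendix~\ref{app:lp}. Each layer of the circuit is encoded by a low-degree polynomial, and the variables describe the joint values of this polynomial at several random points. Two different polynomials rarely agree at all of these points. Sparse linear inequalities can certify this fact, so errors add up from layer to layer instead of being multiplied.

We now turn the inequalities into an instance. Let $\varepsilon$ be the largest power of two with $\varepsilon\le1/(100K^2D)$, let $\kappa=\varepsilon^{-2}$, and let $\xi$ be the largest power of four with $\xi\le\varepsilon/M$. Then
\begin{equation}
\label{eq:param}
\sqrt\kappa=1/\varepsilon=O(D\nu^{22}),\qquad\Lambda=O(\nu^4).
\end{equation}
Let $x_0(v)$ be the representable state whose block $e^3$ equals
\[
e(v)=(1-\varepsilon)\mathbf 1-d(v)/4
\]
and whose other blocks vanish. Only this state depends on $v$.

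\begin{Theorem}
\label{thm:mpc}
For every input $v$, the state $x_0(v)$ has margin $\varepsilon$. Suppose that a first input $u_0$ at this state satisfies one of the following conditions:
\begin{enumerate}[leftmargin=15pt]
\item[a)] it approximates the MPC input as in~\eqref{eq:acc};
\item[b)] it has a continuation that violates the state constraints by at most $\varepsilon$.
\end{enumerate}
Then $\mathsf C(v)=1$ if and only if $\avg(u_0^{\mathrm p})>1/8$.
\end{Theorem}

The proof can be found in Appendix~\ref{app:mpc}.

\subsection{The Optimal Exponent}

\subsubsection{Computing the MPC Input}
By~\eqref{eq:param}, stiffness $\kappa$ is enough to simulate about $\sqrt\kappa$ parallel steps of an arbitrary computation. By Proposition~\ref{prop:rate}, about $\sqrt\kappa$ steps are also enough to solve the MPC problem. This gives the main result.

\begin{Theorem}
\label{thm:main}
The following statements hold for solvers in the sense of Definition~\ref{def:solver}.
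\begin{enumerate}[leftmargin=15pt]
\item[a)] Iteration~\eqref{eq:aladin} with $h=\sqrt\kappa$, stopped after $O(\sqrt\kappa\,\Lambda)$ steps, yields a solver with exponent $1/2$.
\item[b)] For every $\theta>0$, a solver with exponent $\theta$ exists if and only if $\mathrm{DR}(2\theta)$ holds.
\item[c)] If a solver with an exponent below $1/2$ exists, then solvers with every positive exponent exist and Assumption~\ref{ass:seq} is false.
\end{enumerate}
In particular, under Assumption~\ref{ass:seq} the least exponent is exactly $1/2$.
\end{Theorem}

The proof is given in Appendix~\ref{app:main}. Part c) applies the speedup repeatedly to its own output, a device used in~\cite{HHL} for quantum matrix inversion. This is why a sharp exponent follows from an assumption that specifies none. By part b), an unconditional lower bound would refute $\mathrm{DR}(\theta)$ for some $\theta<1$, and would thus be a depth lower bound for general circuits.

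\begin{Remark}
\label{rem:iter}
Theorem~\ref{thm:main} bounds iteration counts. Consider any method that uses words of $\Lambda^{O(1)}$ bits and whose iterations have depth $\Lambda^{O(1)}$ and size $2^{\Lambda^{O(1)}}$. Such an iteration may evaluate all gradients and Hessians, solve dense linear systems~\cite{Csanky,Cook}, update active sets, and run a bisection line search. This covers finite-precision versions of ALADIN with Hessian updates, Newton's method, and interior-point methods. Under Assumption~\ref{ass:seq}, no such method reaches~\eqref{eq:acc} on all instances within $\kappa^\theta\Lambda^{O(1)}$ iterations if $\theta<1/2$. Warm starts do not help either. The plant may rest at the origin until a disturbance moves it to $x_0(v)$, and then the memory of the controller is independent of $v$.
\end{Remark}

\subsubsection{Constraint Satisfaction}
One might give up optimality and ask only that the constraints be kept. The next theorem involves neither a cost nor a barrier. Its word length is $\Lambda=2+\lceil\log(M/\varepsilon)\rceil$, and inputs are again fixed-point numbers of at most $\Lambda^c$ bits.

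\begin{Theorem}
\label{thm:safe}
Let Assumption~\ref{ass:seq} hold, and let $\theta<1$ and $c>0$. Then there are a network~\eqref{eq:net} with sparse $G$ and a power of two $\varepsilon<1$ for which no circuit of size at most $2^{\Lambda^c}$ and depth at most $\varepsilon^{-\theta}\Lambda^c$ performs the following task: map every representable state with margin $\varepsilon$ to a first input that has a continuation violating~\eqref{eq:con} by at most $\varepsilon$.
\end{Theorem}

The proof is also in Appendix~\ref{app:main}. For comparison, at a fixed horizon this task is a box-constrained problem of minimizing the largest violation. The first-order method of~\cite{Sherman} solves such problems in $O(1/\varepsilon)$ iterations up to logarithmic factors.

\begin{Remark}
Theorem~\ref{thm:lp} also applies outside control. The system $Gz\le d(v)$ has a solution in the unit cube, and by~\eqref{eq:sound} every $z$ with $Gz\le d(v)+\varepsilon\mathbf 1$ reveals $\mathsf C(v)$. Hence, by the same proof and under Assumption~\ref{ass:seq}, no method of the kind in Remark~\ref{rem:iter} finds such points in a number of iterations polylogarithmic in the dimension and in $1/\varepsilon$.
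\end{Remark}

\subsubsection{Scope}
In the hard instances, $M$ is larger than any fixed power of $\kappa$, and $\xi$ is of order $\varepsilon/M$. The theorems therefore do not exclude iteration bounds that grow like a power of $M$, such as the usual interior-point bounds. They do not assert hardness for chains or lattices. They also do not concern stability alone, since~\eqref{eq:net} is stable under zero input.

\section{Illustrative Example}
\label{sec:example}

We first show why the classical encoding cannot be used with a relaxed barrier. Consider $D$ AND gates in series, each fed by two copies of the previous wire, with input $1$. The convex hull of the truth table gives
\[
z_0=1,\qquad2z_t-1\le z_{t+1}\le z_t,\qquad z_t\ge0.
\]
The only solution is $z=\mathbf 1$. However, $z_t=1-2^{t-D}$ satisfies all gate inequalities, violates the input condition by $2^{-D}$, and ends with the wrong output $z_D=0$. Its penalty is of order $\kappa4^{-D}$, which is negligible unless $\kappa$ is of order $4^D$. This encoding thus simulates only $O(\log\kappa)$ steps.

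Now let $\Phi$ be an affine function over the field with three elements. For all points $\pi$ and $\zeta$,
\[
\Phi(\pi)+\Phi(\pi+\zeta)+\Phi(\pi+2\zeta)=0.
\]
Think of a fractional solution as a weighted mixture of claims about $\Phi$. A claim that respects this identity and is wrong at $\pi$ must be wrong at one of the other two points. For uniformly random $\zeta$, each of these points is uniformly distributed. Let $Y^j$ be the weight that is wrong at $\pi$ but right at $j$ random points. Appendix~\ref{app:lp} derives $Y^{j+1}\le Y^j/2$ by adding four inequalities. If each is violated by $\varepsilon$ on average, then
\[
Y^{j+1}\le Y^j/2+2\varepsilon,\qquad\text{so that}\qquad Y^j\le2^{-j}Y^0+4\varepsilon.
\]
Once enough random evaluations are right, any further value can therefore be read with an additive error of order $\varepsilon$, whatever errors occurred earlier. After $D$ layers the error is $D\varepsilon$ up to polylogarithmic factors, as opposed to $2^D\varepsilon$.

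\section{Conclusion}
\label{sec:conclusion}

One step of RRLB-based MPC with stiffness $\kappa$ on a bounded-degree network can carry out about $\sqrt\kappa$ steps of any parallel computation, at a quasi-polynomial cost in size. Under Assumption~\ref{ass:seq}, the fixed-scaling iteration of~\cite{Jiang} with $h=\sqrt\kappa$ therefore has the best possible worst-case exponent among methods with quasi-polynomial hardware and polylogarithmic dependence on the network size. In this model, second-order information, central coordination, and offline computation cannot lower it. We leave open whether networks of polynomial size suffice for the encoding, and what the exponent is on lattices.

\appendices

\section{Proof of Theorem~\ref{thm:lp}}
\label{app:lp}

By Bertrand's postulate there is a prime $q$ with $5\nu+2\le q\le10\nu+4$. In particular, $q\ge17$. Let $\mathbb F$ be the field of integers modulo $q$, and put $\mathbb V=\mathbb F^{3\nu}$ and $T=(2\nu+1)D+1$. Since $\sum_{s\in\mathbb F}s^j=0$ for $0\le j\le q-2$, every polynomial $\Phi$ on $\mathbb V$ of total degree at most $5\nu$ satisfies
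\begin{equation}
\label{eq:line}
\Phi(\pi)=-\sum_{s=1}^{q-1}\Phi(\pi+s\zeta)\qquad\forall\,\pi,\zeta\in\mathbb V.
\end{equation}

\subsection*{Step 1: A sequence of polynomials}
The following lemma is a form of the construction in~\cite{GKR,ChenTell}.

\begin{Lemma}
\label{lem:poly}
There are maps $\pi_{t,1},\pi_{t,2}:\mathbb V\to\mathbb V$ and $\Gamma_t:\mathbb V\times\mathbb F^2\to\mathbb F$, $0\le t<T$, depending only on $\mathsf C$, and for each input $v$ there are polynomials $\Phi_0,\ldots,\Phi_T$ on $\mathbb V$ of total degree at most $5\nu$, such that
\begin{equation}
\label{eq:rule}
\Phi_{t+1}(\zeta)=\Gamma_t\big(\zeta,\Phi_t(\pi_{t,1}(\zeta)),\Phi_t(\pi_{t,2}(\zeta))\big).
\end{equation}
Each value $\Phi_0(\zeta)$ is a linear form in $v$ over $\mathbb F$, and $\Phi_T$ is the constant $\mathsf C(v)$.
\end{Lemma}

\emph{Proof.} Label the nodes of $\mathsf C$ by points of $\{0,1\}^\nu$. Let node $i$ have the predecessors $i'$ and $i''$, and let $g_i$ be the multilinear polynomial of its gate. Input nodes and unused labels are treated as gates that copy their own value. Let $\psi_0$ equal $v$ on the input nodes and zero elsewhere, and put $\psi_{n+1}(i)=g_i(\psi_n(i'),\psi_n(i''))$. By induction, $\psi_n$ is correct at all nodes of depth at most $n$.

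Let $\chi_i$ be the multilinear polynomial on $\mathbb F^\nu$ that equals $1$ at $i$ and $0$ on the rest of $\{0,1\}^\nu$, and put $\hat\psi_n=\sum_i\psi_n(i)\chi_i$. For $\zeta=(\zeta_1,\zeta_2,\zeta_3)\in(\mathbb F^\nu)^3$, define
\[
\Psi_n(\zeta)=\sum_i\chi_i(\zeta_1)\chi_{i'}(\zeta_2)\chi_{i''}(\zeta_3)\,g_i\big(\hat\psi_n(\zeta_2),\hat\psi_n(\zeta_3)\big).
\]
This polynomial has degree at most $5\nu$, and its sum over $\zeta_2,\zeta_3\in\{0,1\}^\nu$ is $\hat\psi_{n+1}(\zeta_1)$.

Start from $\Phi_0(\zeta)=\hat\psi_0(\zeta_1)$. One step of the form~\eqref{eq:rule}, reading the points $(\zeta_2,0,0)$ and $(\zeta_3,0,0)$, leads from $\hat\psi_n(\zeta_1)$ to $\Psi_n$. Each of the next $2\nu$ steps sums one coordinate of $(\zeta_2,\zeta_3)$ over $\{0,1\}$. Such a step reads two values and does not raise the degree. The result is $\hat\psi_{n+1}(\zeta_1)$. After $D$ of these rounds, a last step reads $\hat\psi_D$ at the output node. \hfill$\square$

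\subsection*{Step 2: Variables and inequalities}
Put $m=q^2$ and $\Omega=\mathbb V^{2m}$. For $0\le t<T$ and $\omega\in\Omega$, consider the word
\[
\big(\Phi_{t+1}(\omega_1),\ldots,\Phi_{t+1}(\omega_m),\Phi_t(\omega_{m+1}),\ldots,\Phi_t(\omega_{2m})\big),
\]
and let $w_t^{i,j}(\omega)$ be its subword from position $i$ to position $j$, which is empty if $i>j$. Below, $w$ ranges over all words of the appropriate length, $\alpha,\beta,\gamma$ range over $\mathbb F$, and juxtaposition of letters and words denotes concatenation.

There are three kinds of real variables. Their index sets do not depend on $v$, but each has an \emph{intended value} that does.

First, let $j=2m$ and $1\le i\le m+1$, or let $i=1$ and $m\le j\le2m$. The variable $X_t^{i,j}(\omega,w)$ has the intended value $\ind{w=w_t^{i,j}(\omega)}$.

Second, let $\tau=(t,i,o)$ with $0\le t<T$, $1\le i\le m$, and $o\in\{1,2\}$, and abbreviate $\pi=\pi_{t,o}(\omega_i)$. For $m\le j\le2m$, the variable $Y_\tau^j(\omega,\alpha,w)$ has the intended value
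\[
\ind{\alpha\ne\Phi_t(\pi),\ w=w_t^{i+1,j}(\omega)}.
\]

Third, for $m\le j<2m$ and $0\le s\le q-1$, the variable $Z_\tau^{j,s}(\omega,\alpha,w,\gamma)$ has the intended value
\[
\ind{\alpha\ne\Phi_t(\pi),\ w=w_t^{i+1,j}(\omega),\ \gamma\ne\gamma_s},
\]
where
\[
\gamma_s=-\sum_{s'=1}^s\Phi_t(\pi+s'\omega_{j+1}).
\]
Note that $\gamma_0=0$, and $\gamma_{q-1}=\Phi_t(\pi)$ by~\eqref{eq:line}.

Let $\omega^\sharp$ be $\omega$ with its two halves exchanged. For given $\tau$, $j$, and $s\ne0$, let $\omega^s$ be $\omega$ with $\omega_{j+1}$ replaced by $\pi+s\omega_{j+1}$. Since $i\le m\le j$, this replacement changes neither $\pi$ nor $w_t^{i+1,j}$. Both $\omega\mapsto\omega^\sharp$ and $\omega\mapsto\omega^s$ are bijections of $\Omega$.

We impose one row for each choice of indices and arguments for which the following expressions are defined:
\begin{subequations}
\label{eq:X}
\begin{align}
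&X_0^{m+1,2m}(\omega,w)\ge\ind{w=w_0^{m+1,2m}(\omega)},\label{eq:X1}\\
&X_t^{i+1,2m}(\omega,w)\le X_t^{i,2m}\big(\omega,\Gamma_t(\omega_i,\alpha_1,\alpha_2)\,w\big)\notag\\
&\hspace{26mm}+\textstyle\sum_{o=1}^2Y_{(t,i,o)}^{2m}(\omega,\alpha_o,w),\label{eq:X2}\\
&X_t^{1,j+1}(\omega,w\beta)\le X_t^{1,j}(\omega,w),\label{eq:X3}\\
&X_t^{1,m}(\omega,w)\le X_{t+1}^{m+1,2m}(\omega^\sharp,w),\label{eq:X4}\\
&X_{T-1}^{1,m}(\omega,0\cdots0)+X_{T-1}^{1,m}(\omega,1\cdots1)\le1,\label{eq:X5}
\end{align}
\end{subequations}
and
\begin{subequations}
\label{eq:Y}
\begin{align}
&Y_\tau^m(\omega,\alpha,w)\le1,\label{eq:Y1}\\
&Z_\tau^{j,0}(\omega,\alpha,w,0)\le0,\label{eq:Y2}\\
&Z_\tau^{j,s}(\omega,\alpha,w,\gamma-\beta)\le Z_\tau^{j,s-1}(\omega,\alpha,w,\gamma)\notag\\
&\hspace{14mm}+Y_\tau^j(\omega^s,\alpha,w)-Y_\tau^{j+1}(\omega^s,\alpha,w\beta),\label{eq:Y3}\\
&Y_\tau^j(\omega,\alpha,w)\le Z_\tau^{j,q-1}(\omega,\alpha,w,\alpha).\label{eq:Y4}
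\end{align}
\end{subequations}
Let $\mathcal J$ consist of the variables $X_{T-1}^{1,m}(\omega,1\cdots1)$, so that $|\mathcal J|=|\Omega|$.

Each row contains at most four variables, with coefficients $\pm1$, and has a constant term in $\{-1,0,1\}$. The number of rows and variables is $T\,q^{O(m\nu)}\le2^{O(\nu^4)}$. The input $v$ enters only through the right-hand side of~\eqref{eq:X1}, which compares $m$ linear forms in $v$ modulo $q$ with constants. Balanced trees of additions compute all these entries in depth $\nu^{O(1)}$ and size $2^{O(\nu^4)}$.

\subsection*{Step 3: The intended values are feasible}
This is immediate for~\eqref{eq:X1}, \eqref{eq:X3}--\eqref{eq:X5}, and~\eqref{eq:Y1}. In~\eqref{eq:X2}, suppose that the left side is $1$ and both $Y$-terms vanish. Then $\alpha_o=\Phi_t(\pi_{t,o}(\omega_i))$ for $o=1,2$, so by~\eqref{eq:rule} the remaining term is $1$. Rows~\eqref{eq:Y2} and~\eqref{eq:Y4} hold because $\gamma_0=0$ and $\gamma_{q-1}=\Phi_t(\pi)$. In~\eqref{eq:Y3}, all four terms vanish unless $\alpha\ne\Phi_t(\pi)$ and $w=w_t^{i+1,j}(\omega)$. In that case the row reads
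\[
\ind{\gamma-\beta\ne\gamma_s}\le\ind{\gamma\ne\gamma_{s-1}}+\ind{\beta\ne\Phi_t(\pi+s\omega_{j+1})},
\]
which holds by the definition of $\gamma_s$.

For fixed indices and fixed $\omega$, only one word $w$ gives a nonzero intended value. Hence $O(Tm^2q^3|\Omega|)$ intended values equal $1$.

\subsection*{Step 4: Effect of violations}
Fix $v$ and give the variables arbitrary real values. Call the arguments of a variable \emph{true} if $w$ is the actual subword at its point of $\Omega$, $\alpha=\Phi_t(\pi)$, and $\gamma=\gamma_s$, as far as these arguments occur. Let $\bar X_t^{i,j}$, $\bar Y_\tau^j$, and $\bar Z_\tau^{j,s}$ be the averages over $\Omega$ of the variables with true arguments.

Select all rows~\eqref{eq:X5}. For every other type of row, every choice of the indices $t,i,o,j,s$ that occur in it, and every $\omega$, select the one row in which all variables have true arguments. For~\eqref{eq:X2}, this row exists by~\eqref{eq:rule}. For~\eqref{eq:Y3}, take $\gamma=\gamma_{s-1}$ and $\beta=\Phi_t(\pi+s\omega_{j+1})$; then $\gamma-\beta=\gamma_s$ and $w\beta=w_t^{i+1,j+1}(\omega^s)$. For~\eqref{eq:Y4}, it exists because $\gamma_{q-1}=\Phi_t(\pi)$. The remaining cases are clear. In total, $O(Tm^2q|\Omega|)$ rows are selected.

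Let $\mathcal V$ be the sum of the violations of the selected rows, divided by $|\Omega|$. Let $\mathcal V_\tau$ be the part of $\mathcal V$ from rows~\eqref{eq:Y} with index $\tau$, and let $\mathcal V_\tau^j$ be the part from~\eqref{eq:Y2}--\eqref{eq:Y4} with indices $\tau$ and $j$.

Fix $\tau$ and $j$, average the selected rows~\eqref{eq:Y2}--\eqref{eq:Y4} over $\omega$, and add them. The terms $\bar Z_\tau^{j,s}$ cancel. Since each map $\omega\mapsto\omega^s$ is a bijection, we obtain
\[
\bar Y_\tau^j\le(q-1)\big(\bar Y_\tau^j-\bar Y_\tau^{j+1}\big)+\mathcal V_\tau^j,
\]
that is,
\[
\bar Y_\tau^{j+1}\le\Big(1-\frac1{q-1}\Big)\bar Y_\tau^j+\frac{\mathcal V_\tau^j}{q-1}.
\]
We apply this for $j=m,\ldots,2m-1$ and use~\eqref{eq:Y1}. As $m=q^2$, this gives
\begin{equation}
\label{eq:Ybound}
\bar Y_\tau^{2m}\le\exp(-q)+\mathcal V_\tau.
\end{equation}

Next, average and add the selected rows~\eqref{eq:X1}--\eqref{eq:X4}. They form a single chain from $\bar X_0^{m+1,2m}$ to $\bar X_{T-1}^{1,m}$, in which each of the $2Tm$ terms $\bar Y_\tau^{2m}$ occurs once. With~\eqref{eq:Ybound},
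\begin{equation}
\label{eq:Xbound}
\bar X_{T-1}^{1,m}\ge1-2Tm\exp(-q)-\mathcal V',
\end{equation}
where $\mathcal V'$ is $\mathcal V$ without the rows~\eqref{eq:X5}. We have $T\le2^\nu q$ and $2^\nu\le\exp(0.14q)$, so that, for $q\ge17$,
\[
2Tm\exp(-q)\le2q^3\exp(-0.86q)\le0.01.
\]
The true word in $\bar X_{T-1}^{1,m}$ consists of $m$ copies of $\mathsf C(v)$. If $\mathsf C(v)=1$, then~\eqref{eq:Xbound} gives $\avg(z)\ge0.99-\mathcal V$. If $\mathsf C(v)=0$, then~\eqref{eq:Xbound} and~\eqref{eq:X5} give $\avg(z)\le0.01+\mathcal V$. In both cases,
\begin{equation}
\label{eq:presound}
(2\mathsf C(v)-1)\big(\avg(z)-\tfrac12\big)\ge0.49-\mathcal V.
\end{equation}

\subsection*{Step 5: Sparsity}
Every variable occurs in $O(q^3)$ rows. The largest count is that of a $Y$-variable in~\eqref{eq:Y3}, where the choice of $s$, $\beta$, and $\gamma$ determines the row in each of its two positions.

Replace each variable that occurs more than once by one copy per occurrence, and tie consecutive copies together by two opposite inequalities. Every copy then occurs in at most five rows, so the new system $Gz\le d(v)$ has a sparse matrix. Identify each old variable, including those in $\mathcal J$, with its first copy.

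Giving all copies their intended values yields a feasible $z^v$ with
\[
\|z^v\|^2=O(Tm^2q^6|\Omega|)=O(\nu^{11}D|\mathcal J|).
\]
Let $\mathcal R_v$ consist of the selected rows and all tying rows of the variables in them. Then $|\mathcal R_v|=O(Tm^2q^4|\Omega|)=O(\nu^9D|\mathcal J|)$. The violation of an old row at the first copies is at most the violation of its new version plus the violations of the tying rows of its variables. Each tying row is used in this estimate $O(q^3)$ times. Therefore
\[
\mathcal V\le\frac{O(q^3)}{|\mathcal J|}\sum_{r\in\mathcal R_v}\big[(Gz-d(v))_r\big]_+.
\]
Together with~\eqref{eq:presound}, this proves both parts of the theorem with $K=O(\nu^{11})$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:mpc}}
\label{app:mpc}

Write $d=d(v)$, $e=e(v)$, $u=u_0^{\mathrm p}$, and $n=KD|\mathcal J|$. Starting from $x_0(v)$, the output $a^1+e^1$ vanishes at times $0$ and $1$. At time $2$ it equals $Gu+e$, whatever the other inputs are. With $z=4u$,
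\begin{equation}
\label{eq:scale}
Gz-d=4(Gu+e-\mathbf 1)+4\varepsilon\mathbf 1.
\end{equation}

Take $u=z^v/4$ and set all other inputs to zero. The entries of $Gz^v-d$ lie in $[-5,0]$, so those of $Gu+e$ lie in $[-1/4-\varepsilon,1-\varepsilon]$. Moreover, $\|u\|_\infty\le1/4$ and $x_3=0$. As $\varepsilon\le0.01$, the state $x_0(v)$ has margin $\varepsilon$.

Under condition b), $Gu+e\le(1+\varepsilon)\mathbf 1$, so~\eqref{eq:scale} gives $Gz-d\le8\varepsilon\mathbf 1$. The right side of~\eqref{eq:sound} is then at least $0.49-8\varepsilon K^2D>0$, which proves the claim in this case.

For condition a), observe that $u$ affects no state other than $p$ at time $1$ and $a^1$ at time $2$. The cost terms that depend on $u$ involve no other input. Hence the block $u^\star$ of the optimal first input minimizes
\[
\varphi(u)=2\|u\|^2+\|Gu\|^2+\xi\sum_i\widetilde b([u]_i)+\xi\sum_r\widetilde b([Gu+e]_r).
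\]
This function has $M$ barrier terms. By $\|G\|^2\le20$, \eqref{eq:bup}, and $\xi M\le\varepsilon$,
\[
\varphi(u^\star)\le\varphi(z^v/4)\le\tfrac{22}{16}\,n+\varepsilon\ln(1/\varepsilon)\le2n.
\]
All terms of $\varphi$ are nonnegative, so~\eqref{eq:blow} and $\kappa=\varepsilon^{-2}$ give
\[
\big\|[Gu^\star+e-\mathbf 1]_+\big\|\le2\varepsilon\sqrt n.
\]
For $z^\star=4u^\star$, we combine~\eqref{eq:scale}, $|\mathcal R_v|\le n$, and the Cauchy--Schwarz inequality to obtain
\[
\sum_{r\in\mathcal R_v}\big[(Gz^\star-d)_r\big]_+\le4\sqrt n\cdot2\varepsilon\sqrt n+4\varepsilon n=12\varepsilon n.
\]
At $z^\star$, the right side of~\eqref{eq:sound} is thus at least $0.49-12\varepsilon K^2D\ge0.37$. By~\eqref{eq:acc}, $\avg(4u)$ differs from $\avg(z^\star)$ by at most $0.2$. Hence $(2\mathsf C(v)-1)(\avg(4u)-1/2)>0$. \hfill$\square$

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:safe}}
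\label{app:main}

\emph{Theorem~\ref{thm:main}\,a).} Apply Proposition~\ref{prop:rate} with $\underline\mu=2$, $\overline\mu=138\kappa$, and $h=\sqrt\kappa$. The contraction factor is at most $1-1/(70\sqrt\kappa)$. Comparing with the zero input and using~\eqref{eq:lyap}, we get $\|y^\star\|^2\le L^{\mathrm f}(x_0)=O(\kappa M)$ for representable $x_0$. Since $\nabla f(0)=0$, it follows that $\|\sigma^\star\|\le2^{O(\Lambda)}$. Starting from $\sigma^1=0$, we therefore have $\|\sigma^\ell-\sigma^\star\|\le1/40$ after $O(\sqrt\kappa\,\Lambda)$ iterations.

Rounding errors of a given norm per iteration accumulate to at most $70\sqrt\kappa$ times that norm, so words of $O(\Lambda)$ bits suffice to achieve~\eqref{eq:acc}. The reflection $2\Pi-I$ is a linear map of its argument and of $x_0$ with bounded coefficients, which are precomputed. It is applied in depth $\Lambda^{O(1)}$. After passing to the coordinates $a^1\pm e^1$, step~\eqref{eq:dec} consists of independent scalar equations that are strictly monotone and piecewise rational. They are solved by $O(\Lambda)$ bisection steps of depth $\Lambda^{O(1)}$ each. The whole circuit has depth $\sqrt\kappa\,\Lambda^{O(1)}$ and size $2^{O(\Lambda)}$.

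\emph{Theorem~\ref{thm:main}\,b).} If $\mathrm{DR}(2\theta)$ holds, apply it to the circuit from part a). The result has depth $\kappa^\theta\Lambda^{O(1)}$ and size $2^{\Lambda^{O(1)}}$.

Conversely, suppose that a solver with exponent $\theta$ exists, and let $\mathsf C$ have size at most $S$ and depth at most $D$. We may assume $D\le S$. We may also assume a single output, because the at most $S$ outputs can be treated side by side. Take the instance of Theorem~\ref{thm:mpc} and connect three circuits in series. The first computes $x_0(v)$ from $v$. The second is the solver circuit. The third adds the entries of $u_0^{\mathrm p}$ in $\mathcal J$ along a balanced tree and compares the sum with $|\mathcal J|/8$. By Theorem~\ref{thm:mpc}, the output is $\mathsf C(v)$.

By Theorem~\ref{thm:lp} and~\eqref{eq:param}, the total size is $2^{\nu^{O(1)}}$ and the total depth is
\[
\kappa^\theta\Lambda^c+\nu^{O(1)}\le D^{2\theta}\nu^{O(1)}.
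\]
The constants depend only on $\theta$ and $c$. This is $\mathrm{DR}(2\theta)$.

\emph{Theorem~\ref{thm:main}\,c).} We may take the exponent of the solver to be positive. By part b), $\mathrm{DR}(\vartheta)$ then holds for some $\vartheta\in(0,1)$, with a constant $c\ge1$. Applying it twice gives size at most $2^{(\log S)^{c^2}}$ and depth at most
\[
\big(D^\vartheta(\log S)^c\big)^\vartheta(\log S)^{c^2}=D^{\vartheta^2}(\log S)^{c\vartheta+c^2}.
\]
Thus $\mathrm{DR}(\vartheta^2)$ holds. Repeating this finitely often gives $\mathrm{DR}(\vartheta')$ for any prescribed $\vartheta'>0$. By part b), solvers with every positive exponent exist.

Every problem in P has circuits of size and depth at most $n^r$ for some $r$ and all large $n$. For any $\eta>0$, the statement $\mathrm{DR}(\eta/(2r))$ converts them into circuits of quasi-polynomial size and depth $n^{\eta/2}(\log n)^{O(1)}=O(n^\eta)$. Hence Assumption~\ref{ass:seq} is false. \hfill$\square$

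\emph{Theorem~\ref{thm:safe}.} Suppose that, for some $\theta<1$ and $c$, such circuits exist for all sparse $G$ and all powers of two $\varepsilon<1$. We may assume $\theta>0$. Use them in place of the solver in the proof of Theorem~\ref{thm:main}\,b). The state $x_0(v)$ is representable and has margin $\varepsilon$, so the returned input satisfies condition b) of Theorem~\ref{thm:mpc}. The composed circuit therefore computes $\mathsf C(v)$. By~\eqref{eq:param}, it has size $2^{\nu^{O(1)}}$ and depth $D^\theta\nu^{O(1)}$. Thus $\mathrm{DR}(\theta)$ holds, which contradicts Assumption~\ref{ass:seq} by the proof of Theorem~\ref{thm:main}\,c). \hfill$\square$

\end{document}
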